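\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\price}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\all}{\mathrm{all}}

\title{The price of an unknown operator in minimax testing:\\
homogeneous dictionaries of arbitrary size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test $\theta=\theta^0$ from $y=A\theta+\epsilon\xi\in\R^m$, where $\xi$ is standard
Gaussian and the invertible operator $A$ is an unknown member of a finite dictionary.
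Marteau and Sapatinas showed that, for two diagonal operators satisfying a homogeneity
condition, the squared separation radius exceeds that of a known operator by at most a
constant factor. We study the worst possible factor over homogeneous dictionaries of any
cardinality. Let $n$ be of order $\ln m$ for diagonal operators with decreasing entries,
$n=m$ for all diagonal operators, and $n=m^2$ for general operators. For fixed error
probabilities, the worst factor is of order $n^{1/4}$ in signal detection, but it is
$n^{1/3+o(1)}$ in goodness-of-fit testing. More generally, when the homogeneity condition
holds with constant $\delta$, it is $n^{1/4}+(\delta n)^{1/3}+\delta$, up to a factor
$n^{o(1)}$. There are thus two phase transitions. The lower bound comes from two random
sets, built from polynomials over a finite field, which always have a small intersection
and yet cannot be distinguished in noise. We also obtain, up to a factor $m^{o(1)}$, the
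worst-case radius for tolerant testing of a Gaussian mean over all norms dominated by the
Euclidean norm.
\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}
y=A\theta+\epsilon\,\xi ,
\label{eq:model}
\end{equation}
where $\theta\in\R^m$ is unknown, $A$ is an invertible $m\times m$ matrix, $\xi$ is a
standard Gaussian vector and $\epsilon>0$ is known. We write $\Prob_{\theta,A}$ for the law
of $y$ and $b_1,\dots,b_m$ for the singular values of $A$. For $A=\diag(b)$, this is the
Gaussian regression model $y_k=b_k\theta_k+\epsilon\xi_k$, which describes a finite rank
inverse problem in its singular bases.

Minimax testing of $H_0:\theta=\theta^0$ is well understood when $A$ is known (see, e.g.,
\cite{Baraud}, \cite{ISS}, \cite{IS}, \cite{LLM}). The smallest value of
$\|\theta-\theta^0\|^2$ that guarantees detection is then of order
\[
\rho_{\epsilon,A}^2=\epsilon^2\Big(\sum_{k=1}^m b_k^{-4}\Big)^{1/2}.
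\]
Singular values observed with noise are treated in \cite{MS17}. More recently, Marteau and
Sapatinas \cite{MS}, motivated by semi-blind deconvolution, assumed only that $A$ lies in a
given finite dictionary $\B$. We work in their framework.

Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$, and let
$\Theta_A(C)=\{\theta:\|\theta-\theta^0\|^2\ge C\rho_{\epsilon,A}^2\}$. A test
$\Delta=\Delta(y)\in\{0,1\}$ should control both error probabilities whichever operator
produced the data:
\begin{equation}
\max_{A\in\B}\Prob_{\theta^0,A}(\Delta=1)\le\alpha,
\qquad
\max_{A\in\B}\ \sup_{\theta\in\Theta_A(C)}\Prob_{\theta,A}(\Delta=0)\le\beta .
\label{eq:errors}
\end{equation}
The \emph{price} $\price(\B,\theta^0)$ of not knowing the operator is the infimum of the
$C>0$ for which such a test exists. For $\delta\ge0$, we call the pair $(\B,\theta^0)$
\emph{$\delta$-homogeneous} if
\begin{equation}
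\|A^{-1}(A-A')\theta^0\|^2\le\delta\,\rho_{\epsilon,A}^2\qquad\forall A,A'\in\B .
\label{eq:hom}
\end{equation}
The case $\delta=1$ is Assumption A1 of \cite{MS}, with $\rho_{\epsilon,A}$ normalised as in
the proofs of that paper. In signal detection, where $\theta^0=0$, every dictionary is
$0$-homogeneous.

For two diagonal operators, it is proved in \cite{MS} that Assumption A1 keeps the price
bounded. For larger homogeneous dictionaries, their Proposition 3.1 analyses a Bonferroni
test, with a constant of order $\ln|\B|$, and the question of a lower bound is left open.
Since $\ln|\B|$ is unbounded even for fixed $m$, this leaves undecided how much protection
homogeneity gives by itself.

Our aim is to answer this question. We consider three classes of operators, and attach a
number $n$ to each of them:
\begin{center}
\begin{tabular}{lll}
class & operators & $n$\\ \hline
$\ord$ & $\diag(b)$ with $b_1\ge\dots\ge b_m>0$, as in \cite{MS} & $\lfloor\log_2m\rfloor+1$\\
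$\diag$ & $\diag(b)$ with $b_1,\dots,b_m>0$ & $m$\\
$\all$ & all invertible matrices & $m^2$
\end{tabular}
\end{center}
We denote by $\price_\ord(m,\delta)$, $\price_\diag(m,\delta)$ and $\price_\all(m,\delta)$
the supremum of $\price(\B,\theta^0)$ over all $\delta$-homogeneous pairs with $\B$ a finite
subset of the class. These quantities do not depend on $\epsilon$. We prove that each of
them equals
\[
n^{1/4}+(\delta n)^{1/3}+\delta
\]
up to a factor $n^{o(1)}$, uniformly in $\delta$. The middle term is the main finding. It is
the dominant one under Assumption A1.

Section \ref{s:main} deals with the two diagonal classes. Section \ref{s:ext} deals with
general operators and with tolerant testing in an arbitrary norm. All proofs are in
Section \ref{s:proofs}. Throughout, $m\ge8$, the symbols $\lesssim$, $\gtrsim$ and $\asymp$
hide positive constants that depend only on $(\alpha,\beta)$, and
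\[
\Lambda(n)=\exp\big(2\sqrt{\ln n\,\ln\ln n}\big)=n^{o(1)} .
\]

\section{Minimax bounds for diagonal operators}
\label{s:main}

\subsection{The upper bound}

Take $\epsilon=1$, choose any $A_*\in\B$, and write $x=y-A_*\theta^0=\mu+\xi$. Each
$\diag(b)\in\B$ defines a weight vector $w=b^{-2}/\|b^{-2}\|$, where powers of vectors are
taken coordinatewise. Under $H_0$, homogeneity forces $\mu^2\in4\delta P$, where
\[
P=\{\pi\in\R_+^m:\ \langle w,\pi\rangle\le1\text{ for every weight }w\text{ of the dictionary}\}.
\]
Instead of aggregating one test per operator, we measure how far the data are from a dilate
$tP$ of this polytope. The statistic has the form
\[
\min_{\pi\in tP}\ \sum_{k=1}^m\psi\Big(\frac{x_k^2-1}{8}+a-\pi_k\Big),
\]
where $a$ is a constant and $\psi$ is exponential on $\R_-$ and quadratic on $\R_+$. We
compare it with its mean under pure noise. Its fluctuations are $O(\sqrt m)$, the null
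hypothesis raises it by $O(\delta m/t)$, and a signal outside a large multiple of $tP$ raises
it by a large multiple of $t^2$. Balancing $t^2$ against $\delta m/t$ produces the cube root.
For decreasing singular values, we use the same statistic on dyadic blocks.

\begin{proposition}
\label{prop:up}
For every $\delta\ge0$,
\[
\price_\diag(m,\delta)\lesssim m^{1/4}+(\delta m)^{1/3}+\delta .
\]
Moreover, with $n=\lfloor\log_2m\rfloor+1$,
\[
\price_\ord(m,\delta)\lesssim n^{1/4}+\big((\delta n)^{1/3}+\delta\big)\ln n .
\]
\end{proposition}

The proof is given in Section \ref{s:proofup}. Neither bound involves the cardinality of the
dictionary.

\subsection{The lower bound}

The next result, proved in Section \ref{s:prooflow}, shows that none of the exponents above
can be improved.

\begin{proposition}
\label{prop:low}
Let $\price$ be $\price_\ord$ or $\price_\diag$, and let $n$ be the number attached to the
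class. For every $\delta\ge0$,
\begin{equation}
\price(m,\delta)\gtrsim n^{1/4}+\frac{(\delta n)^{1/3}}{\Lambda(n)}+\delta .
\label{eq:low}
\end{equation}
\end{proposition}

Here is the idea for the class $\diag$ and $\delta=1$, ignoring factors $m^{o(1)}$. We use
two families of $s$-element sets of coordinates. Each set $S$ of the first family gives an
operator that maps $\theta^0$ close to $\one_S$. Each set $T$ of the second gives an operator
that maps $\theta^0$ close to $0$ and has weight close to $\one_T/\sqrt s$. The dictionary is
homogeneous if $|S\cap T|\le\sqrt s$ for \emph{all} pairs, while the mean $\one_T$ is an
alternative with $C=\sqrt s$. Two uniformly random sets meet in about $s^2/m$ points, which
suggests $s=m^{2/3}$ and $C=m^{1/3}$.

The difficulty is that the families must be rich enough to be indistinguishable in noise,
although their largest intersection is hardly larger than the typical one. We achieve this by
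iterating along a tree the following fact. Random polynomials of degree less than $D$ and
random monic polynomials of degree $D$ have the same law at any $D$ points, but two such
polynomials never agree at more than $D$ points.

\subsection{Discussion}

For $\delta=n^z$ with $z$ fixed, Propositions \ref{prop:up} and \ref{prop:low} give, as
$m\to\infty$,
\[
\price(m,\delta)=
\begin{cases}
n^{1/4+o(1)} & \text{if } z\le-1/4,\\
n^{(1+z)/3+o(1)} & \text{if } -1/4\le z\le1/2,\\
n^{z+o(1)} & \text{if } z\ge1/2 .
\end{cases}
\]
In the setting of \cite{MS}, the worst price is therefore of order $(\ln m)^{1/4}$ in signal
detection, and it is $(\ln m)^{1/3+o(1)}$ under Assumption A1.

For two operators, \cite[Section 2.3]{MS} observes that the divergence between the operators
is simply added to the squared radius, so that the regime changes at $\delta\asymp1$. This
rule does not extend to large dictionaries. For $-1/4<z<1/2$, the worst price exceeds
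$\price(m,0)+\delta$ by a power of $n$. In particular, there are pairs $(\B,\theta^0)$
satisfying Assumption A1 for which $\price(\B,\theta^0)\ge n^{1/12-o(1)}\price(\B,0)$.

When the whole dictionary is homogeneous, the separation set $\Theta_{3,b}$ of
\cite[Section 3]{MS} consists of the $\theta$ such that
\begin{equation}
\|\bar A^{-1}(A\theta-\bar A\theta^0)\|^2\ge C\rho_{\epsilon,\bar A}^2
\quad\text{for some }\bar A\in\B .
\label{eq:theta3}
\end{equation}
This set contains $\Theta_A(C)$, and our tests are powerful on all of it (Lemma
\ref{lem:red}). Both propositions thus hold for that set as well.

These results have two limitations. First, in the intermediate regime we determine the
exponent but not the exact order, and we do not know whether $\Lambda(n)$ can be removed.
Second, the lower bound is a worst-case statement. It uses large dictionaries of badly
conditioned operators, and a particular dictionary may have a much smaller price.

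\section{Extension to general operators and general norms}
\label{s:ext}

When the operators do not share their singular vectors, the same formula holds with $n=m^2$.

\begin{proposition}
\label{prop:all}
For every $\delta\ge0$,
\[
m^{1/2}+\frac{(\delta m^2)^{1/3}}{\Lambda(m^2)}+\delta
\ \lesssim\ \price_\all(m,\delta)\ \lesssim\ m^{1/2}+(\delta m^2)^{1/3}+\delta .
\]
\end{proposition}

This result has a counterpart which involves no operator. Given $x=\mu+\xi\in\R^m$, say that
a test \emph{separates} one set of means from another if it rejects with probability at most
$\alpha$ on the first and accepts with probability at most $\beta$ on the second. For a norm
$N$ and $\tau\ge0$, let $r(N,\tau)$ be the infimum of the $r$ such that some test separates
$\{N(\mu)\le\tau\}$ from $\{N(\mu)\ge r\}$.

\begin{proposition}
\label{prop:norm}
For every $\tau\ge0$,
\[
m^{1/4}+\frac{(\tau m)^{1/3}}{\sqrt{\Lambda(m^2)}}+\tau
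\ \lesssim\ \sup_N r(N,\tau)\ \lesssim\ m^{1/4}+(\tau m)^{1/3}+\tau ,
\]
where the supremum is over all norms on $\R^m$ with $N(\cdot)\le\|\cdot\|$.
\end{proposition}

Both propositions are proved in Section \ref{s:proofext}.

The closest earlier work is on tolerant testing in $\ell_p$ norms, initiated by Ingster
\cite{Ingster} and developed by Kania, Manole, Wasserman and Balakrishnan \cite{KMWB}. The
latter find three regimes for the $\ell_1$ norm, with a square-root dependence on the
tolerance in the intermediate one. For $N=\|\cdot\|_1/\sqrt m$ and $\tau=1$, the radius is
still of order $m^{1/4}$, as it is for the Euclidean norm. Proposition \ref{prop:norm} shows
that other norms require $m^{1/3-o(1)}$. General convex null hypotheses are studied in
\cite{BCG}, but with separation measured in the Euclidean distance.

Several ingredients are classical. For $\delta=0$, the orders $m^{1/4}$ and $m^{1/2}$ of
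$\price_\diag$ and $\price_\all$ are the squared detection radii in $\ell_4$ and $\ell_2$
(see \cite{IS}), and we claim no novelty for them. Lower bounds from priors with matching
moments appear in \cite{LNS}. Second moment bounds through overlaps of random sets are used
in \cite{Baraud} and \cite{ABDL}. Limited independence from polynomials, that is, from
Reed--Solomon codes, goes back to \cite{Joffe}. Our recursion was suggested by the
alternating construction of Hanner polytopes, which also serves to study tightness in the
Figiel--Lindenstrauss--Milman inequality (see \cite{Milo}).

\section{Proofs and technical results}
\label{s:proofs}

By rescaling $\theta$ and $\theta^0$, we take $\epsilon=1$. In the class $\ord$ we reverse
the coordinates, so that from now on $b_1\le\dots\le b_m$.

We use two variance bounds (see \cite[Chapter 3]{BLM}). The Gaussian Poincar\'e inequality
states that $\Var F(\xi)\le\E\|\nabla F(\xi)\|^2$ for continuously differentiable $F$. The
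Efron--Stein inequality implies that $\Var F\le\sum_j\E(F-F_j)^2$ if $F$ is a square
integrable function of independent variables and $F_j$ is a function of all of them except
the $j$th.

\subsection{Reduction to tolerant testing}

Put
\[
W_A=\frac{(AA^\top)^{-1}}{\|(AA^\top)^{-1}\|_F},\qquad
\|x\|_A^2=x^\top W_Ax=\frac{\|A^{-1}x\|^2}{\rho_{1,A}^2},\qquad
\|x\|_\B=\max_{A\in\B}\|x\|_A ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Then $\|\cdot\|_\B$ is a norm with
$\|\cdot\|_\B\le\|\cdot\|$, and \eqref{eq:hom} reads $\|(A-A')\theta^0\|_A^2\le\delta$.

\begin{lemma}
\label{lem:red}
Let $(\B,\theta^0)$ be $\delta$-homogeneous. If a test separates
$\{\|\mu\|_\B\le2\sqrt\delta\}$ from $\{\|\mu\|_\B\ge r\}$, then \eqref{eq:errors} can be
achieved with $C=(r+\sqrt\delta)^2$, even when $\Theta_A(C)$ is enlarged to the set
\eqref{eq:theta3}.
\end{lemma}

\begin{proof}
Fix $A_*\in\B$ and apply the test to $x=y-A_*\theta^0$, whose mean is
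$\mu=A\theta-A_*\theta^0$. If $\theta=\theta^0$, then for every $\bar A\in\B$,
\[
\|\mu\|_{\bar A}\le\|(A-\bar A)\theta^0\|_{\bar A}+\|(\bar A-A_*)\theta^0\|_{\bar A}
\le2\sqrt\delta .
\]
Under \eqref{eq:theta3}, we have
$\|\mu\|_{\bar A}\ge\|A\theta-\bar A\theta^0\|_{\bar A}-\sqrt\delta\ge r$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:up}}
\label{s:proofup}

\subsubsection{A test for weights that are constant on blocks}

Let $x=\mu+\xi$. For a set $I$ of $d\ge1$ coordinates, put
\[
Z_I=\frac1{8\sqrt d}\sum_{k\in I}(x_k^2-1),\qquad v_I=\frac1{\sqrt d}\sum_{k\in I}\mu_k^2 .
\]
The noncentral chi-square variable $\sum_{k\in I}x_k^2$ has the law of an independent sum
$\chi_d^2+\chi_{2J}^2$, where $J$ is Poisson with mean $\sqrt d\,v_I/2$. For disjoint sets
$I$, we may therefore write $Z_I=\zeta_I+G_I$, where
\[
\zeta_I=\frac{\chi_d^2-d}{8\sqrt d},\qquad G_I=\frac{\chi_{2J}^2}{8\sqrt d}\ge0 ,
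\]
and all these variables are independent. For $0\le z\le1/4$, we have
$\ln\E e^{z(\chi_d^2-d)}\le2dz^2$ and $\ln\E e^{z\chi_{2J}^2}=\sqrt d\,v_Iz/(1-2z)$. Hence
\begin{gather}
\E e^{s\zeta_I}\le2\quad\text{and}\quad\E e^{s(G_I-v_I/4)}\le1\qquad\text{for }s\in\{1,2\},
\label{eq:mgf}\\
\E\zeta_I=0,\qquad\Var\zeta_I=\frac1{32},\qquad\E G_I=\frac{v_I}8,\qquad
\Var G_I\le\frac{v_I}{16}.
\label{eq:mom}
\end{gather}

\begin{lemma}
\label{lem:block}
Let $(I_j)$ be at most $n$ disjoint nonempty sets of coordinates, where $n\ge1$ is arbitrary.
Let $\mathcal W$ be a finite set of nonnegative vectors of Euclidean norm at most $1$, which
are constant on each $I_j$ and vanish elsewhere. For $\gamma\in(0,1)$ and $\tau\ge0$, put
\[
t=(n/\gamma)^{1/4}+(\tau n)^{1/3}+\tau,\qquad M=\max_{w\in\mathcal W}\langle w,\mu^2\rangle .
\]
There is a test which rejects with probability at most $\gamma$ whenever $M\le\tau$, and
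accepts with probability at most $\beta$ whenever $M\ge C_\beta t$. The constant $C_\beta$
depends only on $\beta$.
\end{lemma}

\begin{proof}
Discard the blocks on which all the weights vanish; if none remains, never reject. Index
$Z,v,\zeta,G$ by $j$. To $w\in\mathcal W$ associate the vector $u$ with
$u_j=|I_j|^{1/2}\,w|_{I_j}$. Then $\|u\|\le1$ and $\langle w,\mu^2\rangle=\langle u,v\rangle$.
Let $P$ be the compact convex set of the $\pi\ge0$ with $\langle u,\pi\rangle\le1$ for all
these $u$.

Define $\psi(z)=e^z$ for $z\le0$ and $\psi(z)=1+z+z^2/2$ for $z\ge0$. This function is
increasing and strictly convex, and $0<\psi(z)\le e^z$. Moreover,
\begin{align}
\psi(z+h)&\le\psi(z)+\psi'(z)(e^h-1) &&\forall z,h\in\R,\label{eq:psi1}\\
\psi(z+g-h)&\ge\psi(z-h)+\tfrac12(g-h)_+^2 &&\forall z,g,h\ge0.\label{eq:psi2}
\end{align}
Indeed, $\psi''\le\psi'$ gives $\psi'(z+s)\le e^s\psi'(z)$ for $s\ge0$ and the reverse
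inequality for $s\le0$, and integration yields \eqref{eq:psi1}. If $g\le h$, then
\eqref{eq:psi2} follows from monotonicity. If $g>h$, it follows from
$\psi(z+g-h)\ge\psi(z)+(g-h)^2/2$.

Set $a=\beta^{-1/2}$, $\kappa=2e^a$ and, for $s\ge0$,
\[
\Psi_s(z)=\min_{\pi\in sP}\sum_j\psi(z_j+a-\pi_j),\qquad f(s)=\E\Psi_s(\zeta).
\]
The minimiser is unique and continuous in $z$. The test rejects when
$\Psi_t(Z)>f(t)+2\kappa t^2$.

The function $f$ is convex, because $\psi$ and $P$ are convex, and $0\le f\le\kappa n$ by
\eqref{eq:mgf}. Therefore
\begin{equation}
f(t-\tau)\le\Big(1-\frac\tau t\Big)f(t)+\frac\tau tf(0)
\le f(t)+\frac{\kappa\tau n}t\le f(t)+\kappa t^2 .
\label{eq:conv}
\end{equation}
Deleting the $j$th summand lowers $\Psi_s(\zeta)$ by an amount between $0$ and
$e^{\zeta_j+a}$. The Efron--Stein inequality and \eqref{eq:mgf} thus give
\begin{equation}
\Var\Psi_s(\zeta)\le\kappa^2n/2 .
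\label{eq:ES}
\end{equation}

\emph{Type I error.} Suppose that $M\le\tau$, so that $v\in\tau P$. Let $\hat\pi$ be the
minimiser defining $\Psi_{t-\tau}(\zeta)$. Since $\hat\pi+v/4\in tP$,
\[
\Psi_t(Z)\le Y:=\sum_j\psi\big(\zeta_j+a-\hat\pi_j+G_j-v_j/4\big).
\]
By \eqref{eq:psi1} and \eqref{eq:mgf}, $\E[Y\mid\zeta]\le\Psi_{t-\tau}(\zeta)$. Hence
\[
\Psi_t(Z)-f(t-\tau)\le\big(\Psi_{t-\tau}(\zeta)-f(t-\tau)\big)+\big(Y-\E[Y\mid\zeta]\big).
\]
The two terms on the right are centred and uncorrelated. Given $\zeta$, the summands of $Y$
are independent, so the second term has variance at most
$\sum_j\E e^{2(\zeta_j+a+G_j-v_j/4)}\le\kappa^2n/2$. By \eqref{eq:conv}, \eqref{eq:ES} and
Chebyshev's inequality, the test rejects with probability at most $n/t^4\le\gamma$.

\emph{Type II error.} Choose $u$ with $\langle u,v\rangle=M$, and put
$X=\sum_ju_jG_j\one_{\{\zeta_j\ge-a\}}$. For $\pi\in tP$, the Cauchy--Schwarz inequality gives
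\[
\sum_{j:\,\zeta_j\ge-a}(G_j-\pi_j)_+^2\ge(X-t)_+^2 .
\]
Apply \eqref{eq:psi2} to the indices with $\zeta_j\ge-a$ and monotonicity to the others.
Minimising over $\pi$, we obtain
\begin{equation}
\Psi_t(Z)\ge\Psi_t(\zeta)+\tfrac12(X-t)_+^2 .
\label{eq:gain}
\end{equation}
By \eqref{eq:mom}, $\langle u,G\rangle$ has mean $M/8$ and variance at most $M/16$, so it is
below $M/16$ with probability at most $16/M$. Since $\Prob(\zeta_j<-a)\le\beta/32$, Markov's
inequality shows that $\langle u,G\rangle-X$ exceeds $M/32$ with probability at most
$\beta/8$. By \eqref{eq:ES}, $\Psi_t(\zeta)<f(t)-\kappa at^2$ with probability at most
$\beta/2$. Outside these three events, \eqref{eq:gain} gives
\[
\Psi_t(Z)\ge f(t)-\kappa at^2+\tfrac12(M/32-t)_+^2 .
\]
As $t\ge1$, the claim follows for a large enough $C_\beta$.
\end{proof}

The bound on $\price_\diag$ follows from Lemmas \ref{lem:red} and \ref{lem:block}. We take
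singleton blocks, the diagonals of the matrices $W_A$ as weights, $\tau=4\delta$ and
$\gamma=\alpha$.

\subsubsection{Monotone singular values}

The weights now satisfy $w_1\ge\dots\ge w_m>0$ and $\|w\|=1$. Put $\tau=4\delta$. Rounding a
weight upwards on dyadic blocks could destroy the constraint $\langle w,\mu^2\rangle\le\tau$,
so we approximate it from below at all scales.

Set $w_k=0$ for $m<k<2^n$, and let $J_j=\{2^j,\dots,2^{j+1}-1\}$ for $0\le j<n$. For
$0\le\ell<n$, let $\mathcal P_\ell$ be the partition obtained by cutting each $J_j$ into
$2^{\min(\ell,j)}$ equal intervals. It has at most $n2^\ell$ cells. Let $\underline w^\ell$
be equal, on each cell, to the minimum of $w$ on that cell. With $\underline w^{-1}=0$, put
$w^{(\ell)}=\underline w^\ell-\underline w^{\ell-1}$. Then
\[
0\le w^{(\ell)}\le w,\qquad w=\sum_{\ell=0}^{n-1}w^{(\ell)} .
\]
The vector $w^{(\ell)}$ vanishes on every cell of $\mathcal P_\ell$ that contains an index
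larger than $m$, and we ignore such cells.

Write $u_I^{(\ell)}=|I|^{1/2}\,w^{(\ell)}|_I$ for $I\in\mathcal P_\ell$. We claim that
\[
\sum_{I\in\mathcal P_\ell,\ I\subset J_j}u_I^{(\ell)}\le2^{(j-\ell)/2}w_{2^j}.
\]
This is clear for $\ell=0$, and the sum vanishes for $\ell>j$. Otherwise, consider a cell of
$\mathcal P_{\ell-1}$ inside $J_j$. The vector $w^{(\ell)}$ vanishes on its right half, and on
its left half it is at most the oscillation of $w$ over the cell. These oscillations add up
to at most $w_{2^j}$, which proves the claim. By monotonicity, $\sum_j2^jw_{2^j}^2\le2$, and
hence
\begin{equation}
\|w^{(\ell)}\|\le2^{(1-\ell)/2},\qquad
\sum_{I\in\mathcal P_\ell}u_I^{(\ell)}\le2^{-\ell/2}\sqrt{2n}.
\label{eq:scales}
\end{equation}

Let $\ell_0=\lceil\log_2n\rceil$. For each $\ell\le\ell_0$, apply Lemma \ref{lem:block} to the
weights $2^{(\ell-1)/2}w^{(\ell)}$, with $n2^\ell$ blocks, tolerance $2^{(\ell-1)/2}\tau$ and
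level $\alpha/(4(\ell+1)^2)$. The levels add up to less than $\alpha/2$. The $\ell$th test has
power at least $1-\beta$ as soon as $\langle w^{(\ell)},\mu^2\rangle\ge r_\ell$ for some $w$,
where
\[
r_\ell\asymp\sqrt{\ell+1}\,2^{-\ell/4}n^{1/4}+(\tau n)^{1/3}+\tau .
\]

It remains to treat $w^>=\sum_{\ell>\ell_0}w^{(\ell)}$. For $\ell>\ell_0$, the partition
$\mathcal P_\ell$ has at most $4^\ell$ cells. By \eqref{eq:mgf} and a union bound, with
probability at least $1-\alpha/2$,
\[
Z_I\le v_I/4+\ln(4\cdot8^\ell/\alpha)\qquad\forall\ell>\ell_0,\ \forall I\in\mathcal P_\ell .
\]
On this event, \eqref{eq:scales} gives, for all $w$ simultaneously,
\[
\langle w^>,x^2-\one\rangle=8\sum_{\ell>\ell_0}\sum_{I\in\mathcal P_\ell}u_I^{(\ell)}Z_I
\le2\langle w^>,\mu^2\rangle+C_\alpha\ln n ,
\]
with $C_\alpha$ depending only on $\alpha$. The test that rejects when
$\max_w\langle w^>,x^2-\one\rangle>2\tau+C_\alpha\ln n$ therefore has level $\alpha/2$. For
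fixed $w$, the variable $\langle w^>,x^2-\one\rangle$ has mean $\langle w^>,\mu^2\rangle$ and
variance at most $2+4\langle w^>,\mu^2\rangle$. So this test has power at least $1-\beta$ once
$\langle w^>,\mu^2\rangle\ge r_>$ for some $w$, where $r_>\asymp\tau+\ln n$.

We reject if any of these tests rejects. If
$\langle w,\mu^2\rangle\ge r_>+\sum_{\ell\le\ell_0}r_\ell$ for some $w$, then one of them has
power at least $1-\beta$. Since
\[
r_>+\sum_{\ell\le\ell_0}r_\ell\lesssim n^{1/4}+\big((\tau n)^{1/3}+\tau\big)\ln n ,
\]
Lemma \ref{lem:red} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:low}}
\label{s:prooflow}

We prove \eqref{eq:low} for all three classes at once. We write $\TV(X,X')\in[0,1]$ for the
total variation distance between the laws of $X$ and $X'$. The noise $\xi$ is always
independent of the random means.

\subsubsection{From two priors to a homogeneous dictionary}

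Call a matrix $W$ \emph{admissible} if it is symmetric positive semidefinite with
$\|W\|_F=1$. In the class $\diag$ we also require $W$ to be diagonal, and in the class $\ord$
to be diagonal with non-increasing entries.

\begin{lemma}
\label{lem:real}
Let $\mu\in\{0\}\times\R_+^{m-1}$ and $\nu\in\R^m$ be random vectors with finitely many
values, such that $\TV(\mu+\xi,\nu+\xi)<1-\alpha-\beta$. Let $\mathcal W$ be a finite set of
admissible matrices. Assume that
\begin{itemize}
\item[(i)] either $\mu=0$ identically, or $\max_{W\in\mathcal W}\mu^\top W\mu<\delta$ for
every value of $\mu$;
\item[(ii)] $\max_{W\in\mathcal W}\nu^\top W\nu\ge C$ for every value of $\nu$.
\end{itemize}
Then $\price(m,\delta)\ge C$ in the class under consideration.
\end{lemma}

\begin{proof}
Let $\eta\in(0,1)$. For $W\in\mathcal W$, the operator $A_W=\eta^2(W+\eta I)^{-1/2}$ belongs
to the class. If $\mu=0$ identically, take $\theta^0=0$ and let $\B$ consist of these
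operators. This pair is $0$-homogeneous.

Otherwise, choose $H\ge1$ such that $\mu_k+\eta\le\eta H$ for all $k$ and all values of $\mu$.
Put $\theta^0=(0,H^{-2},\dots,H^{-m})$. Let $\B$ consist of the operators $A_W$ and, for each
value of $\mu$, of the operator
\[
A_\mu=\diag\big(\eta^2,(\mu_2+\eta)H^2,\dots,(\mu_m+\eta)H^m\big).
\]
Its entries are non-decreasing, so it belongs to all three classes. Let $e_1,\dots,e_m$ be
the canonical basis. As $\eta\to0$,
\[
W_{A_W}\to W,\qquad A_W\theta^0\to0,\qquad W_{A_\mu}\to e_1e_1^\top,\qquad
A_\mu\theta^0\to\mu .
\]
Since $\mu_1=0$, the quantity $\|(A-A')\theta^0\|_A^2$ tends to $\mu^\top W\mu$ when
$(A,A')=(A_W,A_\mu)$, and to $0$ for every other pair. By (i), the pair $(\B,\theta^0)$ is
$\delta$-homogeneous for small $\eta$.

In both cases, fix $C'<C$. For each value of $\nu$, choose $W$ with $\nu^\top W\nu\ge C$ and
put $\theta=A_W^{-1}\nu$. Since $\|\nu-A_W\theta^0\|_{A_W}^2\to\nu^\top W\nu$, we have
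$\theta\in\Theta_{A_W}(C')$ for small $\eta$. Thus the law of $\nu+\xi$ is a mixture of
alternatives. On the other hand, a mixture of null laws converges in total variation to the
law of $\mu+\xi$. For small $\eta$, the two error probabilities of any test therefore add up
to more than $\alpha+\beta$, and $\price(\B,\theta^0)\ge C'$.
\end{proof}

\subsubsection{From sets to signals}
\label{s:embed}

Fix $\lambda\in(0,1]$. In each class, we define an integer $p$ and independent nonnegative
random vectors $X_1,\dots,X_p$ with finitely many values. They are carried by disjoint blocks
of coordinates in $\{2,\dots,m\}$, and they satisfy $\E e^{\langle X_j,X_j'\rangle}=1+\lambda$,
where a prime denotes an independent copy. For $S\subset\{1,\dots,p\}$, we put
$\mu_S=\sum_{j\in S}X_j$. We also attach an admissible matrix $W_T$ to each nonempty
$T\subset\{1,\dots,p\}$. In the bounds below, $|S|=|T|=s$.

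\emph{Classes $\diag$ and $\all$.} Take $p=m-1$ and $X_j=\sqrt{\ln(1+\lambda)}\,e_{j+1}$, and
write $e_T=\sum_{j\in T}e_{j+1}$. In the class $\diag$, take $W_T=\diag(e_T)/\sqrt s$. Then
\begin{equation}
\mu_T^\top W_T\mu_T\ge\frac{\lambda\sqrt s}2,\qquad
\mu_S^\top W_T\mu_S\le\frac{\lambda|S\cap T|}{\sqrt s}.
\label{eq:ediag}
\end{equation}
In the class $\all$, take $W_T=e_Te_T^\top/s$. Then
\begin{equation}
\mu_T^\top W_T\mu_T\ge\frac{\lambda s}2,\qquad
\mu_S^\top W_T\mu_S\le\frac{\lambda|S\cap T|^2}{s}.
\label{eq:eall}
\end{equation}

\emph{Class $\ord$.} For an integer $R\ge2$, take $p=\lfloor\ln(m/2)/(2\ln R)\rfloor$. For
$0\le j\le p$, let $E_j$ be the set of the first $1+R^2+\dots+R^{2j}$ coordinates, so that
$R^{2j}\le|E_j|\le2R^{2j}\le m$. Arrange $E_j\setminus E_{j-1}$ as an $R^j\times R^j$ array.
In each row independently, $X_j$ equals $a_j>0$ at one uniformly chosen entry and $0$ at the
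others. We define $a_j$ by
\[
\E e^{\langle X_j,X_j'\rangle}=\big(1+R^{-j}(e^{a_j^2}-1)\big)^{R^j}=1+\lambda .
\]
Then $\ln(1+\lambda)\le e^{a_j^2}-1\le\lambda$, whence $\lambda/4\le a_j^2\le\lambda$.

The vector $w_T=\sum_{j\in T}R^{-j}\one_{E_j}$ is non-increasing, and
\[
s\le\|w_T\|^2\le2\sum_{i,j\in T}R^{-|i-j|}\le6s,\qquad
\langle w_T,\mu_S^2\rangle=\sum_{j\in T}\ \sum_{i\in S,\,i\le j}a_i^2R^{i-j}.
\]
With $W_T=\diag(w_T)/\|w_T\|$, we get, for all values of the $X_j$,
\begin{equation}
\mu_T^\top W_T\mu_T\ge\frac{\lambda\sqrt s}{10},\qquad
\mu_S^\top W_T\mu_S\le\frac{\lambda\,(|S\cap T|+2s/R)}{\sqrt s}.
\label{eq:eord}
\end{equation}

\emph{Likelihood ratios.} For a random set $S$ independent of the $X_j$, let $\mathcal L_S$
be the density of the law of $\mu_S+\xi$ with respect to that of $\xi$. In every class, a
Gaussian integration gives
\begin{equation}
\E[\mathcal L_S(\xi)\mathcal L_T(\xi)]=\E(1+\lambda)^{|S\cap T'|},
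\label{eq:overlap}
\end{equation}
where $T'$ is a copy of $T$ independent of $S$.

\subsubsection{Two indistinguishable random sets with small intersections}

\begin{lemma}
\label{lem:sets}
Let $p$ exceed a sufficiently large absolute constant. Let $q$ be the smallest power of $2$
with $q\ge\exp\sqrt{\ln p\,\ln\ln p}$, and take $\lambda=1/(8q)$. For every real
$s_0\in[q\sqrt p,p)$, there are an integer $s\in[s_0/(2q),s_0]$ and two random $s$-element
subsets $S_0,S_1$ of $\{1,\dots,p\}$ such that
\begin{itemize}
\item[(i)] every value of $S_0$ meets every value of $S_1$ in at most $qs^2/p$ points;
\item[(ii)] $\TV(\mu_{S_0}+\xi,\mu_{S_1}+\xi)\le2/p$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L\ge1$ be the smallest integer with $p/q^L\le s_0$, and put
\[
Q=q^L,\qquad K=\lfloor p/Q^2\rfloor,\qquad s=KQ,\qquad
D=1+\Big\lceil\frac{4\ln p}{\ln q}\Big\rceil .
\]
By minimality, $p/Q>s_0/q\ge\sqrt p$. Hence $Q<\sqrt p$, $K\ge p/(2Q^2)$ and
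$s_0/(2q)\le s\le s_0$. For large $p$, we also have
\begin{equation}
2\le D\le\ln p<q,\qquad L\le\frac{\ln p}{2\ln q}\le q,\qquad
D^L\le\exp\Big(\frac{\ln p\,\ln\ln p}{2\ln q}\Big)\le\sqrt q .
\label{eq:param}
\end{equation}

\emph{Construction.} Consider the rooted tree of depth $L$ in which the children of each
internal node are indexed by $\mathbb F_q^2$. It has $Q^2$ leaves. At each internal node, draw
independently a uniform polynomial $f$ over $\mathbb F_q$ of degree less than $D$, the zero
polynomial included. For $\sigma\in\{0,1\}$, keep the $q$ edges leading to the children
\[
\big(z,\ \sigma z^D+f(z)\big),\qquad z\in\mathbb F_q .
\]
Let $V_\sigma$ be the set of leaves that remain connected to the root, so that
$|V_\sigma|=Q$. Identify the leaves of $K$ disjoint trees with a subset of $\{1,\dots,p\}$.
Let $S_\sigma$ be the union of independent copies of $V_\sigma$, one in each tree.

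\emph{Intersections.} A monic polynomial of degree $D$ has at most $D$ roots. At any node,
the two constructions thus share at most $D$ edges, whatever polynomials they use. Hence
\[
|S_0\cap S_1|\le KD^L\le\frac{s^2}{KQ^2}\sqrt q\le\frac{2\sqrt q\,s^2}{p}\le\frac{qs^2}p .
\]

\emph{Total variation.} Consider one tree, and let $V_\sigma$ and $V'_{\sigma'}$ be
independent. Their intersection is the $L$th generation of a Galton--Watson process. Its
offspring number $Y$ is the number of roots in $\mathbb F_q$ of $(\sigma-\sigma')z^D+f(z)$,
with $f$ uniform.

By interpolation, $j\le D$ given points are all roots with probability $q^{-j}$. For $j>D$,
this probability is $0$ if $\sigma\ne\sigma'$, and $q^{-D}$ if $\sigma=\sigma'$. Therefore
$\E(1+h)^Y-1$ equals, in these two cases respectively,
\[
g(h)=\sum_{j=1}^D\binom qjq^{-j}h^j\qquad\text{and}\qquad
\bar g(h)=g(h)+q^{-D}\sum_{j=D+1}^q\binom qjh^j .
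\]
By \eqref{eq:overlap} and the branching property,
\begin{equation}
\E\big(\mathcal L_{V_0}(\xi)-\mathcal L_{V_1}(\xi)\big)^2=2d_L,\qquad\text{where }\
d_\ell=\bar g^{\circ\ell}(\lambda)-g^{\circ\ell}(\lambda)\ge0 ,
\label{eq:L2}
\end{equation}
and $\circ\ell$ denotes the $\ell$th iterate. For $0\le h\le1/q$, we have
\[
0\le g'(h)\le e^{1/q},\qquad
0\le\bar g(h)-g(h)\le q^{-D}\sum_{j\ge3}\frac{(qh)^j}{j!}\le q^{1-D}h .
\]
In particular, $\bar g(h)\le(e^{1/q}+1/q)h\le e^{2/q}h$. Since $L\le q$ and
$e^2\lambda\le1/q$, all iterates of order at most $L$ stay in $[0,1/q]$. It follows that
$d_{\ell+1}\le q^{-D}+e^{1/q}d_\ell$ for $\ell<L$, and so
\[
d_L\le eLq^{-D}\le eq^{1-D}\le ep^{-4}.
\]
By \eqref{eq:L2}, the total variation distance for one tree is at most
$\frac12\sqrt{2d_L}\le2p^{-2}$. The $K\le p$ trees give independent observations, and the
remaining coordinates are pure noise. Summing over the trees proves (ii).
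\end{proof}

\subsubsection{The three terms of the lower bound}

\emph{The term $\delta$.} Let $\delta>0$. Take $\B=\{I,2I\}$ and $\|\theta^0\|^2=\delta\sqrt m$.
This pair is $\delta$-homogeneous. Since $2\theta^0\in\Theta_I(\delta)$ and
$\Prob_{2\theta^0,I}=\Prob_{\theta^0,2I}$, its price is at least $\delta$.

\emph{The term $n^{1/4}$.} Use Section \ref{s:embed} with $\lambda=(1-\alpha-\beta)^2$. In the
class $\ord$ take $R=2$, so that $p\asymp n$. Put $s=\lfloor\sqrt p\rfloor$, fix $s$ disjoint
$s$-element subsets of $\{1,\dots,p\}$, and form $T$ by drawing one uniform element from each
independently. By \eqref{eq:overlap},
$\E\mathcal L_T(\xi)^2=(1+\lambda/s)^s\le e^\lambda$. Hence
\[
\TV(\xi,\mu_T+\xi)\le\tfrac12\sqrt{e^\lambda-1}<1-\alpha-\beta .
\]
Apply Lemma \ref{lem:real} with $\mu=0$, $\nu=\mu_T$ and the matrices $W_T$. The first
inequalities in \eqref{eq:ediag}--\eqref{eq:eord} give $\price(m,\delta)\gtrsim n^{1/4}$ in
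each class, and the example has $\theta^0=0$.

\emph{The middle term.} For bounded $n$, we have $(\delta n)^{1/3}\lesssim1+\delta$ and there
is nothing more to prove. We may thus assume that $p$ is large enough for Lemma
\ref{lem:sets}, and that $2/p<1-\alpha-\beta$. In the class $\ord$ we now take $R=n$, so that
$p\asymp n/\ln n$ and $p\le R$. We apply Lemma \ref{lem:real} with $\mu=\mu_{S_0}$,
$\nu=\mu_{S_1}$ and the matrices $W_T$, where $T$ ranges over the values of $S_1$.

In the classes $\diag$ and $\ord$, put $s_0=(\delta p)^{2/3}$. If $s_0\in[q\sqrt p,p)$, then
\eqref{eq:ediag}, \eqref{eq:eord} and Lemma \ref{lem:sets} give
\[
\mu^\top W_T\mu\le\frac\lambda{\sqrt s}\Big(\frac{qs^2}p+\frac{2s}p\Big)
\le\frac{s^{3/2}}{4p}\le\frac\delta4 .
\]
Consequently,
\[
\price(m,\delta)\ge\frac{\lambda\sqrt s}{10}\gtrsim q^{-3/2}(\delta p)^{1/3}.
\]
If $s_0<q\sqrt p$, then $(\delta p)^{1/3}<\sqrt q\,n^{1/4}$. If $s_0\ge p$, then
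$(\delta p)^{1/3}\le\delta$. In both cases, the bound
$\price(m,\delta)\gtrsim q^{-3/2}(\delta p)^{1/3}$ follows from the two terms already
obtained. Finally, $q^{3/2}(n/p)^{1/3}\lesssim\Lambda(n)$, which proves \eqref{eq:low} for
these classes.

In the class $\all$, put $s_0=(\delta p^2/q)^{1/3}$. If $s_0\in[q\sqrt p,p)$, then
\eqref{eq:eall} gives $\mu^\top W_T\mu\le qs^3/(8p^2)\le\delta/8$. Consequently,
\[
\price(m,\delta)\ge\frac{\lambda s}2\gtrsim\frac{s_0}{q^2}=q^{-7/3}(\delta p^2)^{1/3}.
\]
If $s_0<q\sqrt p$, then $s_0/q^2\le n^{1/4}$. If $s_0\ge p$, then $s_0\le\delta$. So
$\price(m,\delta)\gtrsim s_0/q^2$ for every $\delta$. Here $p^2\asymp n$ and
$q\le2\exp\sqrt{\frac12\ln n\,\ln\ln n}$, so that $q^{7/3}\lesssim\Lambda(n)$. This proves
\eqref{eq:low} for the last class. \qed

\subsection{Proofs of Propositions \ref{prop:all} and \ref{prop:norm}}
\label{s:proofext}

We begin with the upper bound of Proposition \ref{prop:norm}. Let $N\le\|\cdot\|$ be a norm
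with closed unit ball $U$, and put $t=m^{1/4}+(\tau m)^{1/3}+\tau$. For $s\ge0$, define
\[
F_s(x)=\min_{z\in sU}\|x-z\|^2,\qquad f(s)=\E F_s(\xi)\in[0,m].
\]
The test rejects when $F_t(x)>f(t)+(1+2\alpha^{-1/2})t^2$.

The function $F_s$ is continuously differentiable with $\|\nabla F_s\|^2=4F_s$. The
Poincar\'e inequality gives, for every $\mu$,
\begin{equation}
\Var F_s(\mu+\xi)\le4\,\E F_s(\mu+\xi).
\label{eq:poinc}
\end{equation}
As in \eqref{eq:conv}, convexity of $f$ yields $f(t-\tau)\le f(t)+\tau m/t\le f(t)+t^2$.

\emph{Type I error.} If $N(\mu)\le\tau$, then $\mu+(t-\tau)U\subset tU$, so that
$F_t(\mu+\xi)\le F_{t-\tau}(\xi)$. By \eqref{eq:poinc} and Chebyshev's inequality, the test
rejects with probability at most $\alpha m/t^4\le\alpha$.

\emph{Type II error.} Let $z$ and $z'$ be the Euclidean projections of $\xi$ and $\mu+\xi$
onto $tU$, with residuals $h=\xi-z$ and $h'=\mu+\xi-z'$. Then $\langle h,z'-z\rangle\le0$ and
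$h'-h=\mu-(z'-z)$. Therefore
\[
\|h'\|^2\ge\|h\|^2+2\langle h,\mu\rangle+\|h'-h\|^2,\qquad
\|h'-h\|\ge N(h'-h)\ge N(\mu)-2t .
\]
Since $U$ is symmetric, $\E h=0$. Hence
\[
\Gamma:=\E F_t(\mu+\xi)-f(t)\ge\big(N(\mu)-2t\big)_+^2 .
\]
If $\Gamma\ge2(1+2\alpha^{-1/2})t^2$, then \eqref{eq:poinc} bounds the probability of
acceptance by $16(m+\Gamma)/\Gamma^2$. As $1\le m\le t^4$, this is at most $\beta$ once
$N(\mu)/t$ exceeds a constant depending only on $(\alpha,\beta)$. Thus $r(N,\tau)\lesssim t$.

The upper bound of Proposition \ref{prop:all} now follows from Lemma \ref{lem:red}, with
$N=\|\cdot\|_\B$ and $\tau=2\sqrt\delta$. Its lower bound was proved in Section
\ref{s:prooflow}.

Finally, let $r^*=\sup_Nr(N,\tau)$. No test separates two sets that intersect, so
$r^*\ge\tau$. Lemma \ref{lem:red} then gives
\[
\price_\all(m,\tau^2/4)\le(r^*+\tau/2)^2\le\tfrac94(r^*)^2 .
\]
The lower bound of Proposition \ref{prop:norm} therefore follows from that of Proposition
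\ref{prop:all}. \qed

\end{document}
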